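# The Robin interface cement on locally refined non-conforming grids: a quasi-optimal error estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the NICEM method, which glues non-conforming finite element grids by Robin conditions, for $(Id-\Delta)u=f\in L^2$ on a polygon or polyhedron. The published error estimates require quasi-uniform meshes and an $H^2$ solution. We remove both requirements by letting the Robin coefficient follow the local mesh size. For an explicit coefficient, the method is well posed, its Schwarz solver converges, and the error is bounded by a constant times the best approximation error plus data oscillation. This holds for every degree, on shape-regular meshes in 2D and on mildly graded ones in 3D, provided each interface facet has a vertex interior to its interface. The constant depends on the relative element sizes near the boundaries of the interfaces, but not on the ratio of mesh sizes elsewhere. We also show that the usual smallness condition on the Robin coefficient cannot be dropped, and we give a variant of the method that does not need it.

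## 1. Introduction

The aim of this paper is to prove a Céa lemma, on locally refined grids, for the non-conforming domain decomposition method introduced in [4] and analyzed by Japhet, Maday and Nataf [1]. The method is now known as NICEM.

Let $\Omega$ be split into non-overlapping subdomains $\Omega^k$. Following Lions [5], the problem
$$(Id-\Delta)u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega \tag{1.1}$$
can be written as a family of subdomain problems, coupled on each interface by
$$p_k+\alpha u_k=-p_\ell+\alpha u_\ell,\qquad p_k=\partial u_k/\partial\mathbf n_k .$$
NICEM imposes these conditions weakly on both sides of the interface, with multiplier spaces of mortar type [7, 8]. Each subdomain has its own mesh and elements of degree $M$.

The main estimate of [1, Theorem 6] bounds the error by $C(h^{1+m}+h^m/\alpha)$ for $0\le m\le M-1$. It assumes that:

- all elements of all subdomains have size comparable to $h$;
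- $u$ is in $H^2(\Omega)$ and piecewise in $H^{2+m}$;
- $\alpha$ is constant and $\alpha h$ is small;
- $M\le13$ in 2D, and $M=1$ in 3D.

The later papers [2, 3] work within the same restrictions. They exclude corner singularities and local refinement, although local refinement is a main reason for using non-conforming grids.

More is known for other couplings. The mortar method has been analyzed on non-quasi-uniform meshes [9, 10]. For Nitsche's method with two subdomains, Gustafsson, Stenberg and Videman [12] bound the error by the best approximation of the solution and of its flux, plus data oscillation. Such bounds go back to Gudi [11]. These arguments do not apply directly to NICEM. Its stability proof needs $\alpha$ to be constant, while a quasi-optimal bound on a refined mesh calls for $\alpha$ of the order of the inverse local mesh size.

We keep the equations of [1] and let $\alpha$ vary along the interfaces. We obtain the following results.

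1. The condition on $\alpha h$ is needed only at the boundary of each interface. Together with a bound on the variation of $1/\alpha$, it gives well-posedness and convergence of the solver (Theorem 1).
2. With no regularity assumption on $u$, the errors in $u$ and in the flux are bounded by
$$C(\kappa\Lambda)^{1/2}\Big(\inf_{v_h\in X_h}\|u-v_h\|_*+\operatorname{osc}(f)\Big)$$
(Theorem 2). Here $X_h$ is the product of the subdomain spaces, with no matching constraint. The number $\Lambda$ measures how far $1/\alpha$ is from the local mesh size, and $\kappa$ compares mesh sizes at cross points and cross edges. For piecewise smooth solutions, $\kappa$ disappears (Theorem 3).
3. An explicit coefficient satisfies the conditions of item 1. It has bounded $\Lambda$ on mildly graded meshes. In 2D, both $\Lambda$ and $\kappa$ become bounded after adding a few triangles at the end points of the interfaces (Theorem 4).
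4. The discrete problem can be singular with $\alpha h$ bounded (Theorem 5). A modified method is stable for every $\alpha$ (Theorem 6).

Items 1–3 hold for every $M$. They need shape-regular meshes in 2D and mildly graded meshes in 3D, with an interior vertex on each interface facet. The constants depend on $M$, on the shape regularity and on the decomposition, and in 3D on the grading.

## 2. The method and its iterative solver

### 2.1. Continuous case

Let $\Omega\subset\mathbb R^d$, $d=2$ or $3$, and its subdomains $\Omega^1,\dots,\Omega^K$ be bounded Lipschitz polygons or polyhedra. They need not be convex. The faces of $\Omega^k$ (its sides in 2D) are flat Lipschitz sets. Each face either lies in $\partial\Omega$, or is the only face $\Gamma^{k,\ell}$ common to $\Omega^k$ and some $\Omega^\ell$. Faces of the second kind are the *interfaces*. We put $\Omega^0=\mathbb R^d\setminus\overline\Omega$, and denote by $\Gamma^{k,0}=\Gamma^{0,k}$ the union of the faces of the first kind.

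Let $f\in L^2(\Omega)$, and let $u\in H^1_0(\Omega)$ solve (1.1). Let $X$ be the space of families $z=(z_k)$ with $z_k\in H^1(\Omega^k)$ and zero trace on $\Gamma^{k,0}$. Set
$$a(v,z)=\sum_k\int_{\Omega^k}(\nabla v_k\cdot\nabla z_k+v_kz_k),\qquad \|z\|_*^2=a(z,z).$$

An *interface function* is a family $\phi=(\phi_{k,\ell})$ with $\phi_{k,\ell}\in L^2(\Gamma^{k,\ell})$, indexed by ordered pairs. Each $z\in X$ defines one through its traces. For a positive weight $m$, we write
$$\phi'_{k,\ell}=\phi_{\ell,k},\quad [\phi]=\phi-\phi',\quad \langle\phi,\psi\rangle=\sum_{(k,\ell)}\int_{\Gamma^{k,\ell}}\phi_{k,\ell}\psi_{k,\ell},\quad |\phi|_m^2=\langle m\phi,\phi\rangle .$$

The exact flux $p\in X'$ is defined by $\langle p,z\rangle=a(u,z)-(f,z)$. The norm of $X'$ is denoted by $\|\cdot\|_{-1/2}$. Up to a constant, it dominates the norm $\|\cdot\|_{-1/2,*}$ in which the flux error is estimated in [1].

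The Robin coefficient $\alpha=\alpha'$ is a positive continuous function on each closed interface, and $\beta=1/\alpha$. The residual of the Robin conditions is
$$r(v,q)=(q+\alpha v)-(\alpha v-q)'=q+q'+\alpha[v].$$
Functions with $\phi'=\phi$ are orthogonal to functions with $\phi'=-\phi$. Hence $r=r(v,q)$ satisfies
$$|r|_\beta^2=|q+q'|_\beta^2+|[v]|_\alpha^2,\qquad \langle r,v+\beta q\rangle=2\langle q,v\rangle+\tfrac12|r|_\beta^2. \tag{2.1}$$

### 2.2. Discrete case

Each $\Omega^k$ carries a conforming simplicial mesh $\mathcal T^k$ that resolves its faces. We assume $h_T\le\min(1,\sigma\rho_T)$, where $h_T$ is the diameter of $T$ and $\rho_T$ that of its inscribed ball. No relation between different meshes is assumed.

The patch $\omega_T$ is the union of the elements of $\mathcal T^k$ that touch an element touching $T$. For a facet $F$ of $\mathcal T^k$ in $\Gamma^{k,\ell}$, the patch $\omega_F$ is defined in the same way among these facets. We call $F$ a *border facet* if it meets $\partial\Gamma^{k,\ell}$. The symbol $\|\cdot\|_S$ denotes the $L^2(S)$ norm.

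We write $A\lesssim B$ for $A\le CB$. The constant $C$ depends only on the decomposition, on $\sigma$, on $M$, and on the constants in (P1) and (P2) below.

The sum of the hat functions at the vertices of $T$ has Lipschitz constant $\lesssim1/h_T$ on the Lipschitz domain $\Omega^k$. Hence there is $c_1\in(0,\frac12]$ such that
$$\operatorname{dist}(T,T')\ge c_1h_T\quad\text{for disjoint }T,T'\in\mathcal T^k. \tag{2.2}$$
The function
$$h_k(x)=\min_{T\in\mathcal T^k}\big(h_T+\operatorname{dist}(x,T)\big)$$
is 1-Lipschitz on $\mathbb R^d$. By (2.2), it satisfies $h_T\lesssim h_k\le h_T$ on $T$. We regard $h=(h_k)$ as an interface function, and set $\bar h=\max(h,h')$ and $\underline h=\min(h,h')$.

Let $X_h\subset X$ consist of the families whose components are continuous and piecewise in $\mathbb P_M$. The Scott–Zhang projection $I:X\to X_h$ of [14] satisfies
$$\|z-Iz\|_*+|z-Iz|_{1/h}\lesssim\|z\|_*. \tag{2.3}$$

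Consider one side of an interface $\Gamma$. Let $Y$ be the space of continuous piecewise $\mathbb P_M$ functions on its facets, and $Y_0=Y\cap H^1_0(\Gamma)$. The multiplier space $W\subset Y$ is defined as follows.

- For $M\ge2$, its elements have degree at most $M-1$ on the border facets.
- For $M=1$, the value at a vertex $c\in\partial\Gamma$ is the mean of the values at the interior vertices $b$, weighted by $\int_\Gamma\Phi_b\Phi_c$. Here $\Phi_b$ and $\Phi_c$ are the hat functions.

In 2D this is exactly the space of [1]. In 3D with $M=1$, it is a variant of the space of Braess and Dahmen [8]. Let $W_h$ be the product of these spaces. We use only three properties.

**(P1)** $\mathbb P_{M-1}\subset W$, and there is a projection $J$ of $L^2(\Gamma)$ onto $W$ with $\|Jg\|_F\lesssim\|g\|_{\omega_F}$ for each facet $F$. Consequently $\|g-Jg\|_F\lesssim\inf_{\psi\in W}\|g-\psi\|_{\omega_F}$.

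**(P2)** For $\lambda\in W$, $\ \|h^{1/2}\lambda\|_\Gamma\lesssim\sup_{\eta\in Y_0}\int_\Gamma\lambda\eta\,\big/\,\|h^{-1/2}\eta\|_\Gamma$.

**(P3)** If $y\in Y$ and $F$ touches no border facet, then $Jy=y$ on $F$.

A family of meshes is *mildly graded* if for each $\varepsilon>0$ there is $G_\varepsilon$ such that, for all its members,
$$h_k(y)\le G_\varepsilon h_k(x)+\varepsilon|x-y|\quad\text{for }x,y\text{ on the same interface of }\Omega^k. \tag{2.4}$$
Slowly varying size functions of this kind are used, for instance, in [19]. The definition covers the usual grading $h_k\simeq H_k\big(H_k^{1/\mu}+\operatorname{dist}(\cdot,S)\big)^{1-\mu}$ towards any closed set $S$, with $0<\mu\le1$ and unrelated parameters $H_k$. This follows from Young's inequality $Ht^{1-\mu}\le\varepsilon t+C_\varepsilon H^{1/\mu}$.

**Lemma 1.** *Assume that each interface facet has a vertex interior to its interface. Then (P1)–(P3) hold for every $M$, on all the above meshes in 2D and on mildly graded families in 3D. In 3D, the constant in (P2) depends on the numbers $G_\varepsilon$.*

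The proof is in Appendix A. From now on we assume (P1)–(P3).

The discrete problem is to find $(u_h,p_h)\in X_h\times W_h$ such that
$$a(u_h,z)-\langle p_h,z\rangle=(f,z),\qquad\langle r(u_h,p_h),\psi\rangle=0\qquad\forall (z,\psi)\in X_h\times W_h. \tag{2.5}$$
The Schwarz algorithm solves, independently on each subdomain,
$$a(u_h^{n+1},z)-\langle p_h^{n+1},z\rangle=(f,z),\qquad\langle p_h^{n+1}+\alpha u_h^{n+1}-(\alpha u_h^n-p_h^n)',\psi\rangle=0. \tag{2.6}$$
For constant $\alpha$, these are the equations of [1].

Stability is governed by the number
$$\delta(\alpha)=\max_{F\text{ border}}\Big(h_F\max_{\omega_F}\alpha\Big)+\max_F\Big(h_F^{-1}\big(\max_{\omega_F}\beta-\min_{\omega_F}\beta\big)^2\max_{\omega_F}\alpha\Big),$$
where $F$ runs over the facets on both sides of all interfaces. For constant $\alpha$, the second term is zero.

**Lemma 2.** *Let $w\in X_h$, $\lambda\in W_h$ and $\xi=w+\beta\lambda$.*

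*(i) If $\langle\lambda,z\rangle\le A(\|z\|_*+|z|_{1/h})$ for all $z\in X_h$, then $|\lambda|_h\lesssim A$.*

*(ii) We have $|\xi-J\xi|_\alpha^2\lesssim\delta(\alpha)\big(\|w\|_*^2+|\lambda|_h^2\big)$.*

**Proof.** (i) Choose $\eta\in Y_0$ on each side of each interface. Extend these functions to $z\in X_h$ by setting all other nodal values to zero. Then $\|z\|_*\lesssim|\eta|_{1/h}$ by scaling, and (P2) gives the result.

(ii) Let $F$ be a facet of the element $T$. By (P1) and scaling,
$$\|w-Jw\|_F^2\lesssim\inf_{c\in\mathbb R}\|w-c\|^2_{\omega_F}\lesssim h_F\|\nabla w\|^2_{\omega_T}.$$
By (P3), the left side vanishes unless $F$ touches a border facet. Next, $W$ contains the constant multiples of $\lambda$, so (P1) also gives
$$\|\beta\lambda-J(\beta\lambda)\|_F\lesssim\big(\max_{\omega_F}\beta-\min_{\omega_F}\beta\big)\|\lambda\|_{\omega_F}.$$
Multiply the squared bounds by $\max_F\alpha$ and sum over $F$. ∎

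**Theorem 1.** *There is $\delta_0\gtrsim1$ such that, if $\delta(\alpha)\le\delta_0$, problems (2.5) and (2.6) are uniquely solvable. For any initial guess in $X_h\times W_h$, the iterates (2.6) converge to the solution of (2.5).*

**Proof.** We use an energy argument, as in [5, 6, 1]. Let $\chi$ be an interface function. Suppose that $(w,\lambda)\in X_h\times W_h$ satisfies $a(w,z)=\langle\lambda,z\rangle$ for all $z\in X_h$, and that $r=\lambda+\alpha w-\chi$ is orthogonal to $W_h$.

Put $\xi=w+\beta\lambda$. Then $\chi=\alpha\xi-r$, and
$$|\chi|_\beta^2=|\xi|_\alpha^2-2\langle r,\xi-J\xi\rangle+|r|_\beta^2\ge|\xi|^2_\alpha-|\xi-J\xi|_\alpha^2 .$$
Moreover,
$$|\xi|_\alpha^2=|\alpha w-\lambda|_\beta^2+4\langle\lambda,w\rangle=|\alpha w-\lambda|_\beta^2+4\|w\|_*^2 .$$
Lemma 2 gives $|\lambda|_h\lesssim\|w\|_*$, and then $|\xi-J\xi|^2_\alpha\le\|w\|_*^2$ for $\delta_0$ small. Therefore
$$3\|w\|_*^2+|\alpha w-\lambda|_\beta^2\le|\chi|_\beta^2. \tag{2.7}$$

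If $\chi=0$ or $\chi=(\alpha w-\lambda)'$, then (2.7) forces $w=0$, and hence $\lambda=0$. So the square systems (2.6) and (2.5) are invertible.

Finally, apply (2.7) to the iteration errors $(w^n,\lambda^n)$ and sum over $n$. This gives $\sum_n\|w^n\|_*^2<\infty$. Since $|\lambda^n|_h\lesssim\|w^n\|_*$ for $n\ge1$, both errors tend to zero. ∎

## 3. Numerical analysis

The error will be compared with
$$\mathcal E=\inf_{v_h\in X_h}\|u-v_h\|_*+\operatorname{osc}(f),\qquad\operatorname{osc}(f)^2=\sum_k\sum_{T\in\mathcal T^k}h_T^2\inf_{P\in\mathbb P_M}\|f-P\|_{\omega_T}^2 .$$
The oscillation is taken over patches, each of which stays inside one subdomain.

We need one more mesh quantity. Put $h_0=\operatorname{dist}(\cdot,\Omega^0)$. Let $0\le k<m\le K$ and $y\in\overline\Omega^k\cap\overline\Omega^m$. A *chain at $y$* is a sequence of distinct indices $k=k_0,\dots,k_n=m$ with $y\in\overline{\Gamma^{k_{i-1},k_i}}$ for every $i$. Chains exist, since a small ball about $y$ stays connected when the boundaries of the faces are removed.

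Let $\kappa\ge1$ be the least number such that, for all $k$, $m$ and $y$, some chain satisfies
$$h_{k_i}(y)\le\kappa\max\big(h_k(y),h_m(y)\big)\quad\text{for all }i .$$
This is the quasi-monotonicity of [16], applied to mesh sizes instead of coefficients. The number $\kappa$ is at most the largest ratio of the sizes of two meshes meeting on the boundary of an interface. In 2D, $\kappa=1$ for all meshes if no point belongs to more than three of the sets $\overline\Omega^0,\dots,\overline\Omega^K$.

### 3.1. Analysis of the best fit

In [1], the approximation of $(u,p)$ is corrected so that it satisfies the discrete coupling condition. The bound $M\le13$ comes from that correction. We make no such correction, and we build the approximate flux from the approximation of $u$.

**Lemma 3.** *For each $z\in X$ there is $\tilde z\in H^1_0(\Omega)$ with*
$$\|\tilde z\|_*+\Big(\sum_k\|h_k^{-1}(z_k-\tilde z)\|^2_{\Omega^k}\Big)^{1/2}\lesssim\|z\|_*+\kappa^{1/2}|[z]|_{1/\bar h}.$$

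The proof is in Appendix B. The jump carries only the weight of the coarser mesh.

**Lemma 4.** *There are $v\in X_h$, $q\in W_h$ and an interface function $g=-g'$ such that*
$$\|u-v\|_*+|[v]|_{1/\bar h}+|q-g|_{\bar h}\lesssim\mathcal E. \tag{3.1}$$
*Moreover, the residual $\mathcal R(z)=(f,z)-a(v,z)+\langle g,z\rangle$ satisfies*
$$|\mathcal R(z)|\lesssim\kappa^{1/2}\mathcal E\,\big(\|z\|_*+|[z]|_{1/\bar h}\big)\qquad\forall z\in X. \tag{3.2}$$

**Proof of Lemma 4.** Let $v=Iu$ and $e=u-v$. For every $v_h\in X_h$ we have $e=(Id-I)(u-v_h)$, and $[v]=-[e]$. So (2.3) bounds the first two terms of (3.1).

Let $v_T$ be the polynomial equal to $v$ on $T$, and let $R_T=f+\Delta v_T-v_T$. Let $j_F$ be the jump of the normal derivative of $v$ across a facet $F$ interior to a subdomain. The standard bubble function estimates [15], which hold for any $v\in X_h$, give
$$\sum_Th_T^2\|R_T\|_T^2+\sum_Fh_F\|j_F\|_F^2\lesssim\mathcal E^2. \tag{3.3}$$

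*Step 1: $v$ is close to one polynomial on each patch.* Put $\mu_T=\|\nabla v-\nabla v_T\|_{L^\infty(\omega_T)}$. We claim that
$$\sum_Th_T^d\mu_T^2\lesssim\mathcal E^2. \tag{3.4}$$

Consider the polynomials $Q\in\mathbb P_M$ that vanish on $\{x_d=0\}$, and let $B$ be the unit ball. For each $s\in[0,1]$,
$$Q\mapsto\|\partial_dQ\|_{B\cap\{x_d=0\}}+\|\Delta Q-s^2Q\|_B$$
is a norm on this space. Indeed, suppose the first term vanishes and $Q\ne0$. Then the lowest power $x_d^i$ in $Q$ has $i\ge2$, and it produces a nonzero term of order $x_d^{i-2}$ in $\Delta Q-s^2Q$. By compactness, these norms are equivalent uniformly in $s$.

Now let $T,T'\in\mathcal T^k$ share a facet $F$, and take $Q=v_T-v_{T'}$. We use scaling and the equivalence of polynomial norms on neighbouring elements. For any $P\in\mathbb P_M$, this gives
$$h_T^{d/2}\|\nabla Q\|_{L^\infty(T)}\lesssim h_F^{1/2}\|j_F\|_F+h_T\|\Delta v_T-v_T+P\|_T+h_T\|\Delta v_{T'}-v_{T'}+P\|_{T'} .$$
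On $T$ we have $\Delta v_T-v_T+P=R_T-(f-P)$, and likewise on $T'$. Since $\Omega^k$ is Lipschitz, each element of $\omega_T$ is joined to $T$ by a bounded number of such pairs inside $\omega_T$. So (3.4) follows from (3.3).

Let $\gamma$ be the interface function $\gamma_k=\partial v_k/\partial\mathbf n_k$. For $x$ interior to an interface facet of $T\in\mathcal T^k$, put $\mu_k(x)=\mu_T$. Let $P_k^x\in\mathbb P_{M-1}$ be the polynomial equal to $\gamma_k$ on that facet. Then $|\mu|_h\lesssim\mathcal E$ by (3.4). By (2.2),
$$|\gamma_k-P_k^x|\le\mu_k(x)\quad\text{on }\omega_F\text{ and on }\Gamma^{k,\ell}\cap B(x,c_1h_k(x)), \tag{3.5}$$
where $F$ is the facet containing $x$.

*Step 2: the two fluxes nearly cancel.* We claim that
$$|\gamma+\gamma'|_{\underline h}\lesssim\mathcal E. \tag{3.6}$$
On each $\Omega^i$, put $\Theta=|\nabla e|+h_i|\Delta e|$, elementwise. Since $\Delta e=e-R_T$ on $T$, we have $\|\Theta\|_\Omega\lesssim\mathcal E$.

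Fix $x\in\Gamma=\Gamma^{k,\ell}$. Set $t=c_1\underline h(x)$, $B=B(x,t)$ and $P=P_k^x+P_\ell^x$. Let $|P|_\infty$ be the maximum of $|P|$ on the section of $B$ by the hyperplane of $\Gamma$.

Because the decomposition is polyhedral, $B$ contains a ball $B'\subset\Omega^k\cup\Gamma\cup\Omega^\ell$, centred on $\Gamma$, of radius $\gtrsim t$. Let $z$ be the product of a standard bump function on $B'$ with $P$, extended constantly in the normal direction. We have $\int(\nabla u\cdot\nabla z+z\Delta u)=0$. Elementwise integration by parts therefore yields
$$\int_\Gamma(\gamma_k+\gamma_\ell)z+\sum_F\int_Fj_Fz=-\sum_T\int_T(\nabla e\cdot\nabla z+z\Delta e).$$

Here $\int_\Gamma Pz\gtrsim t^{d-1}|P|_\infty^2$ and $|z|+t|\nabla z|\lesssim|P|_\infty$. By (2.2), only a bounded number of facets meet $B'$, and on them $|j_F|\le2(\mu_k(x)+\mu_\ell(x))$. Using (3.5), we obtain
$$t\,|\gamma_k(x)+\gamma_\ell(x)|^2\le t|P|_\infty^2\lesssim t\big(\mu_k(x)^2+\mu_\ell(x)^2\big)+t^{1-d}\|\Theta\|^2_{B\cap\Omega}.$$

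The function $t(x)$ is $\frac12$-Lipschitz. Hence $\int_{\{x\in\Gamma:\,|x-y|<t(x)\}}t(x)^{1-d}\,dx\lesssim1$ for every $y$. Integration over $x\in\Gamma$ and Fubini's theorem give (3.6).

*Step 3: the approximate flux.* At each point we take the flux from the coarser side. That is, $g=\gamma$ where $h>h'$, and $g=-\gamma'$ where $h<h'$. In case of a tie, the side with the smaller index counts as coarser. Then $g'=-g$, and (3.6) gives
$$|g-\gamma|_h\lesssim\mathcal E. \tag{3.7}$$

Set $q=Jg$. Let $F$ be a facet of $\mathcal T^k$ in $\Gamma^{k,\ell}$, and let $A$ be a large fixed constant. There are two cases.

If $h_\ell\le Ah_F$ somewhere on $F$, then $\bar h\lesssim h_F$ on $F$. By (P1) and (3.5),
$$\int_F\bar h(g-q)^2\lesssim\int_{\omega_F}h_k(g-\gamma_k)^2+\int_Fh_k\mu_k^2 .$$

Otherwise, for $A$ large enough, $h_\ell>h_k$ on $\omega_F$, and $\omega_F\subset B(x,c_1h_\ell(x))$ for every $x\in F$. So $g=-\gamma_\ell$ on $\omega_F$. We apply (P1) with the polynomial $-P_\ell^x$, use (3.5), and average over $x\in F$. This gives
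$$\int_F\bar h(g-q)^2\lesssim\int_Fh_\ell\mu_\ell^2 .$$
Summation over $F$ completes the proof of (3.1).

*Step 4: the residual.* Let $\tilde z$ be given by Lemma 3, and put $y=z-\tilde z$. Since $g'=-g$, we have $\langle g,\tilde z\rangle=0$, so that $\mathcal R(\tilde z)=a(e,\tilde z)$. Integration by parts gives
$$\mathcal R(y)=\sum_T\int_TR_Ty-\sum_F\int_Fj_Fy+\langle g-\gamma,y\rangle .$$
By (3.3), (3.7) and the scaled trace inequality,
$$|\mathcal R(y)|\lesssim\mathcal E\Big(\|y\|_*+\big(\textstyle\sum_k\|h_k^{-1}y_k\|^2_{\Omega^k}\big)^{1/2}\Big).$$
Lemma 3 now gives (3.2). ∎

### 3.2. Error estimates

Let $\Lambda\ge1$ be such that $\Lambda^{-1}\le\alpha\bar h\le\Lambda$ on the interfaces. We decrease $\delta_0$ if necessary, keeping $\delta_0\gtrsim1$.

**Theorem 2.** *Assume (P1)–(P3) and $\delta(\alpha)\le\delta_0$. Then, for every $f\in L^2(\Omega)$,*
$$\|u-u_h\|_*+\|p-p_h\|_{-1/2}\lesssim(\kappa\Lambda)^{1/2}\Big(\inf_{v_h\in X_h}\|u-v_h\|_*+\operatorname{osc}(f)\Big).$$

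If the solution is piecewise smooth, the mesh ratios at cross points play no role either.

**Theorem 3.** *Assume in addition that $u\in H^{1+s}(\Omega^k)$ for all $k$, with $s$ an integer and $1\le s\le M$. Then*
$$\|u-u_h\|_*+\|p-p_h\|_{-1/2}\lesssim\Lambda^{1/2}\Big(\sum_k\sum_{T\in\mathcal T^k}h_T^{2s}\|u\|^2_{H^{1+s}(T)}\Big)^{1/2}.$$

**Proof of Theorem 2.** Take $v$, $q$ and $g$ from Lemma 4, and let $D=\kappa^{1/2}\mathcal E$. Put
$$w=u_h-v,\quad\lambda=p_h-q,\quad\zeta=q-g,\quad\xi=w+\beta\lambda,$$
$$r_0=r(v,q)=\zeta+\zeta'+\alpha[v],\qquad r_1=r(w,\lambda),\qquad N^2=\|w\|_*^2+\tfrac14|r_1|_\beta^2 .$$
By (2.5), $r_0+r_1$ is orthogonal to $W_h$, and
$$a(w,z)-\langle\lambda,z\rangle=\mathcal R(z)+\langle\zeta,z\rangle\qquad\forall z\in X_h. \tag{3.8}$$

Taking $z=w$ and using (2.1), we get $N^2=\mathcal R(w)+\langle\zeta,w\rangle+\frac12\langle r_1,\xi\rangle$. Orthogonality gives
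$$\langle r_1,\xi\rangle=\langle r_0+r_1,\xi-J\xi\rangle-\langle r_0,\xi\rangle,$$
and a direct expansion gives
$$\langle r_0,\xi\rangle=\langle\zeta+\zeta',w\rangle+\langle[v],\lambda\rangle+\tfrac12\langle\beta r_0,r_1\rangle .$$
We arrive at the identity
$$N^2=\mathcal R(w)+\tfrac12\langle\zeta,[w]\rangle-\tfrac12\langle[v],\lambda\rangle-\tfrac14\langle\beta r_0,r_1\rangle+\tfrac12\langle r_0+r_1,\xi-J\xi\rangle. \tag{3.9}$$

We now estimate its factors. By (2.1) and (3.1),
$$|[w]|_{1/\bar h}+|\lambda+\lambda'|_{\bar h}\lesssim\Lambda^{1/2}N,\qquad|r_0|_\beta\lesssim\Lambda^{1/2}D .$$
Equation (3.8), Lemma 4 and Lemma 2(i) give $|\lambda|_h\lesssim N+D$.

On the finer side we need the larger weight $\bar h$. The pointwise inequality
$$\bar h\lambda^2\le h\lambda^2+2h'(\lambda')^2+2\bar h(\lambda+\lambda')^2$$
yields $|\lambda|_{\bar h}\lesssim\Lambda^{1/2}N+D$. Finally, Lemma 2(ii) gives $|\xi-J\xi|_\alpha\lesssim\delta(\alpha)^{1/2}(N+D)$.

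Inserting these bounds and Lemma 4 in (3.9), we obtain
$$N^2\lesssim\delta(\alpha)^{1/2}N^2+\Lambda^{1/2}D(N+D).$$
For $\delta_0$ small, it follows that $N\lesssim\Lambda^{1/2}D$. This proves the estimate of $u-u_h$.

For the flux, let $z\in X$ and $y=z-Iz$. We have $\langle p-g,y\rangle=a(u-v,y)-\mathcal R(y)$, so
$$\langle p-p_h,z\rangle=a(u-u_h,Iz)+a(u-v,y)-\mathcal R(y)-\langle\zeta+\lambda,y\rangle .$$
By (2.3) and the preceding bounds, each term is $\lesssim\Lambda^{1/2}D\|z\|_*$. ∎

**Proof of Theorem 3.** Let $S$ be the square root of the sum in the statement. The local Scott–Zhang estimates give $\|e\|_*+|\partial e/\partial\mathbf n|_h\lesssim S$. Since $f\in H^{s-1}(\Omega^k)$, the Bramble–Hilbert lemma gives $\operatorname{osc}(f)\lesssim S$.

The flux $p$ is now an interface function with $p'=-p$. Hence
$$\mathcal R(z)=a(e,z)-\tfrac12\langle p-g,[z]\rangle .$$
Because $g$ is taken from the coarser side, $|p-g|_{\bar h}\lesssim|\partial e/\partial\mathbf n|_h$. So (3.2) holds with $S$ in place of $\kappa^{1/2}\mathcal E$, and the preceding proof applies with $D=S$. ∎

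**Remark 1.** Take quasi-uniform meshes of size $h$ and a constant $\alpha$ with $\alpha h$ small, as in [1]. Then $\Lambda\simeq(\alpha h)^{-1}$. Theorem 3 gives the order $(\alpha h)^{-1/2}h^{1+m}$, where [1, Theorem 6] gives $(\alpha h)^{-1}h^{1+m}$. We do not recover [1, Theorem 7], which assumes a smoother flux and is better when $\alpha h$ is very small.

### 3.3. Choice of the Robin coefficient

On each interface $\Gamma$, define
$$\frac1{\alpha_\varepsilon(x)}=\max\Big\{\varepsilon\bar h(x),\ \max_{y\in\partial\Gamma}\Big(\frac{\bar h(y)}\varepsilon-\varepsilon|x-y|\Big)\Big\}. \tag{3.10}$$
Thus $\alpha_\varepsilon\bar h$ is small at the boundary of the interface and large away from it.

**Theorem 4.** *Assume (P1)–(P3), and let $\varepsilon$ be a sufficiently small constant, with the same dependence as the constants in $\lesssim$.*

*(i) We have $\delta(\alpha_\varepsilon)\le\delta_0$, so Theorems 1–3 apply.*

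*(ii) Suppose that $G\ge1$ and that, on every interface,*
$$\bar h(y)\le G\bar h(x)+\varepsilon^2|x-y|\qquad\forall y\in\partial\Gamma,\ x\in\Gamma. \tag{3.11}$$
*Then one can take $\Lambda=G/\varepsilon$. In particular, $\Lambda$ is bounded on mildly graded families.*

*(iii) Let $d=2$, and suppose that no triangle has two interface end points among its vertices. For each end point $y$, let $\kappa_y$ be the largest ratio of the sizes $h_k(y)$ of two meshes meeting at $y$. One can refine the meshes by adding $\lesssim\sum_y(1+\log\kappa_y)$ triangles so that, on the refined meshes with the coefficient (3.10),*
$$\|u-u_h\|_*+\|p-p_h\|_{-1/2}\lesssim\mathcal E\qquad\forall f\in L^2(\Omega),$$
*where $\mathcal E$ is computed on the original meshes.*

**Proof.** (i) The function $\beta=1/\alpha_\varepsilon$ is $\varepsilon$-Lipschitz, and $\beta\gtrsim\varepsilon h_F$ on $\omega_F$. So the second term of $\delta$ is $\lesssim\varepsilon$. If $F$ is a border facet, take $y\in F\cap\partial\Gamma$ in (3.10). This gives $\beta\gtrsim h_F/\varepsilon$ on $\omega_F$, so the first term is also $\lesssim\varepsilon$.

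(ii) By (3.10) and (3.11), $\varepsilon\bar h\le\beta\le G\bar h/\varepsilon$. Condition (2.4) gives (3.11) with $G=G_{\varepsilon^2}$.

(iii) One refinement step at $y$ replaces each triangle $yAB$ by $yA'B'$, $A'AB$ and $A'BB'$, where $A'$ and $B'$ are the midpoints of $yA$ and $yB$. The mesh stays conforming. Repeated steps produce only triangles similar to those of the first step. So the refined meshes have a shape constant depending only on $\sigma$, and we fix $\varepsilon$ for that constant.

Let $l_y$ be the length of the shortest original edge at $y$, over all meshes, and put $t_y=\varepsilon^2l_y$. In each mesh, repeat the step until the triangles at $y$ first have diameter at most $t_y$. This takes $\lesssim1+\log\kappa_y$ steps. All the new size functions are then comparable to $t_y$ at $y$, so $\kappa\lesssim1$.

We check (3.11) for the new meshes. If $|x-y|\ge l_y$, then $\bar h(y)\le t_y\le\varepsilon^2|x-y|$. Otherwise $x$ lies on an original edge at $y$, where the new elements have diameter $\gtrsim t_y$. So $G\lesssim1$.

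The best approximation error does not increase under refinement. Each new patch lies in the patch of the parent triangle, so the oscillation grows at most by a constant factor. Theorem 2 concludes the proof. ∎

## 4. Large Robin coefficients

### 4.1. A singular example

The papers [1, 3] assume that $\alpha h$ is small. The next result shows that this assumption, and hence the first term of $\delta(\alpha)$, cannot be removed.

**Theorem 5.** *Let $\Omega^1=(-1,0)\times(0,1)$, $\Omega^2=(0,1)^2$ and $M=1$. There is a shape-regular, quasi-uniform family of meshes of size $h\to0$, and there are constants $0<\alpha_h\le C/h$, for which (2.5) with $f=0$ has a nonzero solution.*

**Proof.** Let $h=1/n$, and dilate the domain by the factor $n$. The form becomes $a(v,z)=\int(\nabla v\cdot\nabla z+h^2vz)$, and the coefficient becomes $\hat\alpha=\alpha h$. The interface is $\{0\}\times(0,n)$, with coordinate $y$.

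Let $S$ be a large integer, $N=S^2$ and $n>3N$. In this proof the constants do not depend on $S$ or $n$, and $o(1)$ refers to $S\to\infty$, uniformly in $n$.

*The meshes.* On $\Omega^1$ we use the uniform mesh of unit right triangles. On $\Omega^2$, consider
$$\varphi(x,y)=\min\Big\{1,\ \big(2-\max(x,y)/N\big)_+,\ \max\{y/S,\ \min(2y,\,S+1-x)\}\Big\}.$$
This function is piecewise affine and vanishes on $\partial\Omega$. Its trace on the interface is $\min\{1,2y,(2-y/N)_+\}$. The four non-constant expressions contribute $O(S)$, $O(S)$, $O(S)$ and $O(1)$ to $\int|\nabla\varphi|^2$, so $a(\varphi,\varphi)\lesssim S$.

Let $T_0$ be the triangle with vertices $(0,\frac12)$, $(0,1)$ and $(N,N)$. Then $\varphi=1$ on $T_0$, and the lines along which $\nabla\varphi$ jumps meet $T_0$ only at vertices.

Triangulate $[0,3N]^2$ so that $T_0$ is an element and $\varphi$ is affine on each element. On the left, top and right sides, the nodes are to be the integer points and $(0,\frac12)$. Such a triangulation exists, because a planar straight-line graph can be triangulated without new vertices. Use unit right triangles in the rest of $\Omega^2$. For fixed $S$, this family is shape-regular and quasi-uniform.

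*Reduction.* Let $W^1$ and $W^2$ be the two multiplier spaces. Let $\chi$ equal $1$ on $[0,\frac12]$, be affine on $[\frac12,1]$, and vanish on $[1,n]$. Let $\pi$ be the $L^2$ projection onto $W^1$, and put $\zeta=\chi-\pi\chi$. Then $W^2=W^1\oplus\mathbb R\zeta$.

Set $V=\{v\in X_h:\ v_1-v_2\perp W^1\}$ and $m(v)=\int v_2\zeta$. Let $z$ minimize $a(z,z)$ on $\{z\in V:\ m(z)=-1\}$; we shall see that this set is not empty. There is a Lagrange multiplier $\psi\in W^1$ such that
$$a(z,v)=-a(z,z)\,m(v)+\int\psi(v_1-v_2)\qquad\forall v\in X_h .$$
Put $p_1=\psi$, $p_2=-\psi-a(z,z)\zeta$ and $j=z_2-z_1$. The pair $(z,p)$ satisfies all the homogeneous equations (2.5), except possibly the one tested with $\zeta$. That equation reads
$$\hat\alpha\int j\zeta=a(z,z)\int\zeta^2. \tag{4.1}$$
Since $0<\int\zeta^2\le1$, it suffices to prove that $a(z,z)\lesssim S$ and $\int j\zeta\ge\frac18$.

*The functional $m$.* The function $\pi\chi$ has a constant value $\nu$ on $[0,1]$. From $\nu^2\le\int(\pi\chi)^2=\frac34\nu$ we get $0\le\nu\le\frac34$.

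Its nodal values $\nu_i$ satisfy $\nu_{i-1}+4\nu_i+\nu_{i+1}=0$ for $2\le i\le n-2$, and $\nu_{n-2}+8\nu_{n-1}=0$. By backward induction, $|\nu_i|\le|\nu_{i-1}|/3$. So $|\zeta|\le3^{2-n}$ on $[n-1,n]$.

Subtracting from $v_2$ the element of $W^1$ that agrees with it on $[1,n-1]$, we find
$$m(v)=-\tfrac{1-\nu}4\,v_2(1)+O\big(|v_2(\tfrac12)-v_2(1)|\big)+O\big(3^{-n}|v_2(n-1)|\big). \tag{4.2}$$

*The energy of $z$.* Take $v_2=\varphi$. For $v_1$, take the Scott–Zhang interpolant of $\varphi(-x,y)$, corrected by an element of $Y_0$ extended by zero so that $v\in V$. By (2.3) and (P2) on the uniform mesh, $a(v,v)\lesssim S$. By (4.2), $m(v)=-(1-\nu)/4\le-1/16$. Hence $a(z,z)\lesssim S$.

*The sign.* Write $b=z_2(1)$ and $c=z_2(\frac12)$. The energy on $T_0$ is at least $N(b-c)^2$, so $b-c=o(1)$. Also $|z_2(n-1)|^2\lesssim S$. Then (4.2) and $m(z)=-1$ give $b\ge4-o(1)$. So $\theta:=c-b/2\ge1$ for $S$ large.

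On $[0,1]$ we have $j=\theta\Phi+\iota y$, where $\Phi$ is the hat function at $\frac12$ and $\iota=j(1)$. Test $j\perp W^1$ with the element of $W^1$ equal to $j$ on $[1,n-1]$. This gives $\iota(\theta+\iota)\le0$, so $\iota\ge-\theta$. Therefore
$$\int j\zeta=\int j\chi=\tfrac5{12}\theta+\tfrac7{24}\iota\ge\tfrac18 .$$
We fix such an $S$. Then (4.1) defines $\hat\alpha\in(0,CS]$ for every $n>3N$. ∎

### 4.2. An unconditionally stable variant

The obstruction is the last term of (3.9). It disappears if the Robin condition is imposed in a least-squares sense, which gives an energy identity similar to that of local discontinuous Galerkin methods [20]. We replace (2.5) by
$$a(u_h,z)-\langle p_h,z\rangle+\tfrac12\langle r(u_h,p_h),z+\beta\psi\rangle=(f,z)\qquad\forall(z,\psi)\in X_h\times W_h. \tag{4.3}$$
The associated Schwarz algorithm uses $p_h^{n+1}+\alpha u_h^{n+1}-(\alpha u_h^n-p_h^n)'$ in place of $r$, and it is again uncoupled.

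**Theorem 6.** *Assume only (P1) and (P2). For every Robin coefficient, (4.3) is uniquely solvable, its Schwarz algorithm is well posed and converges, and*
$$\|u-u_h\|_*\lesssim(\kappa\Lambda)^{1/2}\mathcal E .$$

**Proof.** Consider the homogeneous subdomain problems with incoming datum $\chi$, and put $r=\lambda+\alpha w-\chi$. Testing with $(w,\lambda)$ gives
$$4\|w\|_*^2+|\alpha w-\lambda|^2_\beta+|r|_\beta^2=|\chi|_\beta^2 .$$
This identity replaces (2.7). It controls $w$ and $r$, and Lemma 2(i) then controls $\lambda$. So the proof of Theorem 1 applies.

For the error, keep the notation of the proof of Theorem 2. Testing with $(w,\lambda)$ gives (3.9) without its last term. The left side of (3.8) acquires the term $\frac12\langle r_0+r_1,z\rangle$, so Lemma 2(i) now leads to $|\lambda|_{\bar h}\lesssim\Lambda^{1/2}N+\Lambda D$. Hence $N^2\lesssim\Lambda^{1/2}DN+\Lambda D^2$, and $N\lesssim\Lambda^{1/2}D$. ∎

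**Remark 2.** For (4.3) one can take $\alpha=1/\bar h$, so that $\Lambda=1$. In 3D with $M\ge2$, the grading assumption can also be removed. Take for $W$ the continuous piecewise $\mathbb P_{M-1}$ functions, with $J$ built like $J_0$ in Appendix A. Let $m$ be piecewise affine, equal to $h_k$ at the interior vertices and to zero on $\partial\Gamma$. If each facet has an interior vertex, then $\eta=m\lambda$ proves (P2).

### 4.3. Conclusions

In 2D, after the small refinement of Theorem 4(iii), NICEM is as accurate as the best approximation on the given shape-regular meshes, up to a constant and to data oscillation. The same holds in 3D on mildly graded meshes with bounded $\kappa$. We do not claim that the dependence on $\kappa$ and $\Lambda$ is sharp. We have not estimated the convergence rate of the solver or the dependence of the constants on $M$.

## Appendix A. Multiplier spaces and inf-sup condition

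We prove Lemma 1.

**The projection.** For each Lagrange node, choose a facet containing it. Let $J_0g\in Y$ take at that node the value of the $L^2$ projection of $g$ onto $\mathbb P_M$ on that facet.

Next define $J_1:Y\to W$. For $M=1$, it overwrites the boundary values by the prescribed means. For $M\ge2$, expand in a hierarchical basis, and delete the modes of degree $M$ attached to the border facets and to their edges. The operator $J=J_1J_0$ satisfies (P1) by scaling, and (P3) by construction.

**Property (P2) in 2D.** We use the decomposition of Crouzeix and Thomée [13], with a different test function on the end intervals.

On $(0,1)$, let $\varphi\in\mathbb P_M$ satisfy $\varphi(0)=0$ and $\varphi(1)=1$, and be orthogonal to the bubbles $\mathbb P_M\cap H^1_0$. Then
$$\int_0^1\lambda\varphi=a_0\big(\lambda(1)+\tau\lambda(0)\big)\quad\forall\lambda\in\mathbb P_M,\qquad a_0=\frac1{M(M+2)},\quad|\tau|=\frac1{M+1}. \tag{A.1}$$
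To check this, transport $\varphi$ to $(-1,1)$. There it equals $\frac12\big(L_M'/L_M'(1)+L_{M+1}'/L_{M+1}'(1)\big)$, where the $L_i$ are the Legendre polynomials. The two terms have opposite parity, and $\int_{-1}^1(L_i')^2=2L_i'(1)=i(i+1)$.

Let $Q\in\mathbb P_{M-1}$ minimize $\int_0^1xQ^2$ under the constraint $Q(1)=1$. Call the minimum $a_1$, and put $\varphi_1=xQ$. Then
$$\int_0^1\lambda\varphi_1=a_1\lambda(1)\quad\forall\lambda\in\mathbb P_{M-1},\qquad a_1\ge\int_0^1\varphi_1^2\ge\int_0^1\varphi^2=a_0. \tag{A.2}$$

Let the interface have nodes $x_0<\dots<x_n$, with $n\ge2$, and let $l_i=x_i-x_{i-1}$. Let $\lambda\in W$, and let $\Sigma$ be the supremum in (P2). Let $\lambda^b$ be the $L^2$ projection of $\lambda$ onto the bubbles of each interval. Testing with $l_i\lambda^b$ on the $i$-th interval gives $\|h^{1/2}\lambda^b\|_\Gamma\lesssim\Sigma$.

For $1\le i\le n-1$, let $\eta_i\in Y_0$ equal $1$ at $x_i$ and be supported on the two adjacent intervals. We build it from affine copies of $\varphi$ on interior intervals, and of $\varphi_1$ on end intervals. By (A.1) and (A.2),
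$$b_i:=\int\lambda\eta_i=D_i\lambda(x_i)+a_0\tau\big(l_i\lambda(x_{i-1})+l_{i+1}\lambda(x_{i+1})\big),\qquad D_i\ge a_0(l_i+l_{i+1}),$$
where the terms in $\lambda(x_0)$ and $\lambda(x_n)$ are omitted. Testing with $\sum_ib_i\eta_i$ gives $\|b\|_{\ell^2}\lesssim\Sigma$.

With $y_i=D_i\lambda(x_i)$, these equations read $b=(Id+A)y$. The absolute column sums of $A$ are at most $|\tau|\le\frac12$, and its absolute row sums are at most $2|\tau|\le1$. Hence $\|A\|_{\ell^2\to\ell^2}\le2^{-1/2}$, and $\|y\|_{\ell^2}\lesssim\Sigma$.

Finally, on each interval $\lambda$ is determined by $\lambda^b$ and by its values at the nodes interior to $\Gamma$. On an end interval this holds because, in reference coordinates, $x\lambda$ is a bubble when $\lambda\in\mathbb P_{M-1}$ and $\lambda(1)=0$. By scaling,
$$\|h^{1/2}\lambda\|_\Gamma\lesssim\|h^{1/2}\lambda^b\|_\Gamma+\|y\|_{\ell^2}\lesssim\Sigma .$$

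**Property (P2) in 3D.** We first prove the unweighted inequality
$$\|\psi\|_\Gamma\lesssim\sup_{\eta\in Y_0}\int_\Gamma\psi\eta\,\big/\,\|\eta\|_\Gamma\qquad\forall\psi\in W. \tag{A.3}$$
Let $\phi$ be the sum of the interior hat functions.

For $M\ge2$, take $\eta=\phi\psi$. It belongs to $Y_0$, because $\phi=1$ outside the border facets and $\psi$ has degree at most $M-1$ on them. Each facet has an interior vertex, so $\int_F\phi\psi^2\gtrsim\int_F\psi^2$.

For $M=1$, let $\eta$ be $\psi$ with its boundary values set to zero. By the definition of $W$, $\int\Phi_c\eta=\psi(c)\int\Phi_c\phi$ for each boundary vertex $c$. Hence
$$\int\psi\eta=\int\eta^2+\sum_c\psi(c)^2\int\Phi_c\phi\gtrsim\int\psi^2 .$$
This proves (A.3). For the 3D space of [1], (A.3) follows from Lemma 6 of that paper, under the assumptions made there. Our theorems therefore cover that space as well.

Now put $m(x)=\max_{y\in\overline\Gamma}\big(h_k(y)-\varepsilon|x-y|\big)$. This function is $\varepsilon$-Lipschitz, and $h_k\le m\le G_\varepsilon h_k$ by (2.4). Its relative variation on each $\omega_F$ is $\lesssim\varepsilon$.

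Given $\lambda\in W$, let $\psi=J(m^{1/2}\lambda)$. By (P1), $\|\psi-m^{1/2}\lambda\|_\Gamma\lesssim\varepsilon\|m^{1/2}\lambda\|_\Gamma$. Choose $\eta\in Y_0$ of unit norm that attains the supremum in (A.3). Let $\tilde\eta\in Y_0$ be the Lagrange interpolant of $m^{1/2}\eta$, so that $\|m^{-1/2}\tilde\eta-\eta\|_\Gamma\lesssim\varepsilon$.

For $\varepsilon$ small, independently of $G_\varepsilon$, we obtain
$$\int\lambda\tilde\eta\gtrsim\|m^{1/2}\lambda\|_\Gamma\ge\|h_k^{1/2}\lambda\|_\Gamma,\qquad\|h_k^{-1/2}\tilde\eta\|_\Gamma\le2G_\varepsilon^{1/2}.$$
This is (P2). ∎

## Appendix B. Conforming approximation for arbitrary mesh ratios

We prove Lemma 3. The proof combines inverse-distance weights with a pointwise Hardy inequality in the manner of Hajłasz [17].

Extend each $z_k$ boundedly to $H^1(\mathbb R^d)$, and put $z_0=0$. On $\Omega$, define
$$\theta_k=h_k^{-1}\Big/\sum_{m=0}^Kh_m^{-1},\qquad\tilde z=\sum_{k=0}^K\theta_kz_k .$$
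For $k\ge1$, the function $\theta_k$ is Lipschitz and vanishes on $\partial\Omega$. So $\tilde z\in H^1_0(\Omega)$.

For $k\ne m$ we have $\theta_m\le h_k/(h_k+h_m)$. Moreover,
$$\sum_kz_k\nabla\theta_k=\sum_{k,m}\theta_k\theta_m(z_m-z_k)\frac{\nabla h_k}{h_k}.$$
Consequently
$$|\nabla\tilde z|\le\sum_k|\nabla z_k|+\sum_{k\ne m}\frac{|z_k-z_m|}{h_k+h_m},\qquad\frac{|z_k-\tilde z|}{h_k}\le\sum_{m\ne k}\frac{|z_k-z_m|}{h_k+h_m}.$$
It therefore suffices to prove, for $k\ne m$ and $t=h_k+h_m$, that
$$\int_\Omega\frac{(z_k-z_m)^2}{t^2}\lesssim\|z\|_*^2+\kappa\,|[z]|^2_{1/\bar h}. \tag{B.1}$$

Note that $\operatorname{dist}(x,\Omega^k)+\operatorname{dist}(x,\Omega^m)\le t(x)\lesssim1$. If the two closures are disjoint, then $t\gtrsim1$ and (B.1) is clear.

Otherwise, we use Hoffman's error bound [18]. If two finite unions $A$ and $B$ of closed convex polyhedra intersect, then on bounded sets
$$\operatorname{dist}(x,A\cap B)\le C\big(\operatorname{dist}(x,A)+\operatorname{dist}(x,B)\big).$$
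So for each $x\in\Omega$ there is $y\in\overline\Omega^k\cap\overline\Omega^m$ with $|x-y|\lesssim t(x)$.

Take a chain at $y$ as in the definition of $\kappa$. Then $z_k-z_m$ is the sum of the differences $\phi=z_i-z_j$ over the links $(i,j)$ of the chain. For one link, let $S$ be the intersection of $B(y,t(x))$ with a face of $\Gamma^{i,j}$ whose closure contains $y$. Then $|S|\gtrsim t(x)^{d-1}$, and $S$ lies in the middle half of a ball $B$ centred at $x$ of radius $\simeq t(x)$.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and let $\phi_B$ be the mean of $\phi$ on $B$. For almost every $x$, the Poincaré inequality and the $W^{1,1}$ trace inequality give
$$|\phi(x)-\phi_B|+\frac1{|S|}\int_S|\phi-\phi_B|\lesssim t(x)\,\mathcal M|\nabla\phi|(x).$$
Hence
$$\frac{\phi(x)^2}{t(x)^2}\lesssim\big(\mathcal M|\nabla\phi|(x)\big)^2+t(x)^{-d-1}\int_S\phi^2 .$$

The last term is zero if $i=0$ or $j=0$. Otherwise $\phi$ is the jump of $z$ on $S$. For $y'\in S$, the Lipschitz property of the size functions and the choice of the chain give $\bar h(y')\lesssim\kappa t(x)$. Therefore $t(x)\gtrsim|x-y'|+\bar h(y')/\kappa$, and the last term is
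$$\lesssim\int_{\Gamma^{i,j}}\frac{[z](y')^2\,dy'}{\big(|x-y'|+\bar h(y')/\kappa\big)^{d+1}} .$$

We sum over all pairs $(i,j)$, which makes the bound independent of the chain, and integrate in $x$. The operator $\mathcal M$ is bounded on $L^2$, and $\int_{\mathbb R^d}(|x|+b)^{-d-1}dx=C/b$. This proves (B.1). ∎
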